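# Estimating the HIV Incidence Curve from One Cross-Sectional Survey When Prior Testing Depends on Infection Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent infection testing algorithm (RITA) applied to one cross-sectional sample yields one weighted average of past HIV incidence. Prior HIV tests sharpen that estimate, but the enhanced estimator that uses them assumes a steady epidemic and testing that is independent of infection time. We drop both assumptions. Instead, the testing rate before infection is an unknown function of calendar time multiplied by an unknown function of the time remaining until infection. Testing after infection is unrestricted.

The data are a binary RITA result and the dates of prior negative tests, including those of HIV-negative participants. The RITA result is assumed independent of these dates given infection duration, with a known test-recent function that is continuous, nonincreasing and eventually constant. We prove that a Lipschitz incidence curve is identified over the whole recall window if and only if the test-recent function has no initial plateau.

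Under further smoothness and positivity conditions, including a negative initial slope of the test-recent function, a convex program gives root-$N$, asymptotically normal estimators of smooth weighted averages and trends. A variant estimates the curve, away from the survey date, at a rate that cannot be improved even when testing is known to be independent of infection.

## 1 Introduction

Cross-sectional incidence estimation replaces the follow-up of a cohort with one blood sample per person (Kaplan and Brookmeyer, 1999; Kassanjee et al., 2012). The price is that the result is a single weighted average of past incidence, with weights set by the assay (Gao and Bannick, 2022). McWalter and Welte (2008) emphasized that counts from one survey cannot reveal the recent course of an epidemic. Whether incidence is falling is therefore usually judged from repeated surveys.

Bannick et al. (2023) added prior HIV tests to the RITA and obtained large gains in precision. Their enhanced estimator requires uniformly distributed infection times and testing that is independent of infection time. They expected the second requirement to fail in practice. In their simulations of infection-driven testing, coverage fell as low as 64%, and they left its relaxation to future work.

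Other uses of testing histories also restrict the epidemic and the testing process. Fellows et al. (2020, 2022) use histories to estimate or adjust a single incidence rate. Pan et al. (2024) allow testing to stop at diagnosis, but take the underlying schedule to be independent of infection. Yang et al. (2023) classify recency using parametric and semiparametric models for the last test. Sommen et al. (2011) estimate a distribution of infection times, using a fitted model for quantitative markers.

In this paper, we show that prior tests can deliver the entire incidence curve, even when the dependence of testing on infection time is unknown. A change in incidence and a rise in testing before infection can produce the same positivity rates among past testers. A binary RITA separates the two.

Under a proportional-rates model for testing, Theorem 1 gives a necessary and sufficient condition on the assay for identification. Under additional smoothness, Theorem 2 gives root-$N$ inference for averages and trends, and Theorem 3 gives the minimax rate for the curve. Section 3 treats violations of the model, uncalibrated assays and false self-reports.

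Several ingredients come from elsewhere. We eliminate the testing function with the cross-relation of blind channel identification (Xu et al., 1995). The identification question is of the kind studied by Kotlarski (1967), with a binary second measurement. The resulting integral equation is singular, of the type studied by Vainikko (2009). Using uninfected people to remove calendar trends parallels the case-time-control design (Suissa, 1995). Our normality proof adapts the minimum-distance argument of Pakes and Pollard (1989).

## 2 Methodology

Consider $N$ independent and identically distributed participants surveyed at calendar time $t_{cs}$. Time is measured backwards from the survey, over a recall window $[0,\tau]$. Let $D$ indicate HIV infection, with $\pi=\Pr(D=0)\in(0,1)$. An infected participant has an unobserved infection duration $U$ and a RITA result $R\in\{0,1\}$. The test-recent function is $\phi(u)=\Pr(R=1\mid U=u)$.

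For every participant, $X(J)$ counts the negative HIV tests taken at times in $J\subset(0,\tau]$. We observe $(D,DR,X)$. Throughout, $(f*v)(s)=\int_0^s f(s-u)v(u)\,du$, and $\|\cdot\|$ is the supremum norm on $[0,\tau]$.

**Definition 1 (Incidence Curve).** Write $\Pr(D=1,U\in du)=\pi m(u)\,du$ and $M(u)=\int_0^u m$. The incidence in the surveyed population at calendar time $t_{cs}-u$ is the hazard
$$\lambda(u)=\frac{m(u)}{1+M(u)}.$$

The curves $m$ and $\lambda$ determine each other. Uniformly distributed infection times correspond to constant $m$.

### 2.1 Kassanjee et al. (2012) Estimator

**Assumption 1 (Monotone Assay with Constant False Recent Rate).** The function $\phi$ is continuous and nonincreasing, and is Lipschitz on $[\epsilon,\tau]$ for each $\epsilon>0$. It equals a constant $\beta<\phi(0)$ on $[\tau,\infty)$.

Define $Lv=\int_0^\tau(\phi-\beta)v$. Then
$$c:=E\{D(R-\beta)\}/\pi=Lm. \tag{1}$$
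Let $N_{rec}$, $N_{pos}$ and $N_{neg}$ count the RITA-recent, HIV-positive and HIV-negative participants. Given estimates $\hat\phi$ and $\hat\beta$ with values in $[0,1]$, put
$$\hat c=(N_{rec}-\hat\beta N_{pos})/N_{neg}.$$
The standard estimator is $\hat c/\int_0^\tau(\hat\phi-\hat\beta)$. It measures one linear functional of $m$.

### 2.2 Incorporating infection-dependent prior testing

#### 2.2.1 A model for prior negative tests

**Assumption 2 (Conditional Independence).** Among infected participants, $R$ and $X$ are independent given $U$.

**Assumption 3 (Proportional Testing Rates).** We have $E\{(1-D)X(ds)\}=a(s)\,ds$ with $a>0$, and
$$E\{X(ds)\mid U=u\}=1(s>u)\,\kappa(s-u)\,E\{X(ds)\mid D=0\}.$$
Here $\kappa\ge0$ is integrable and is not almost everywhere zero on any interval $(0,\epsilon)$.

**Assumption 4 (Regular Incidence).** The function $m$ is Lipschitz on $[0,\tau]$, and $m(0)>0$.

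Both $a$ and $\kappa$ are unknown. The function $a$ absorbs calendar changes in testing. The rate ratio $\kappa(x)$ compares people who will be infected $x$ time units later with people who remain uninfected.

Independent testing is the case $\kappa\equiv1$. This remains true if people seek a test because of symptoms, or stop testing at diagnosis, because those changes follow infection. Other choices of $\kappa$ describe testing that tracks risk. Assumption 3 concerns only mean counts, so one person's tests may be dependent.

**Definition 2 (Test Odds).** The functions $g_0$ and $g_1$ are defined by
$$E\{DX(ds)\}=g_0(s)a(s)\,ds,\qquad E\{DRX(ds)\}=g_1(s)a(s)\,ds.$$

Among negative tests taken $s$ time units ago, $g_0(s)$ is the odds that the tester is now infected. Likewise, $g_1(s)$ is the odds of being RITA-recent rather than uninfected. Both are observable. Conditioning on $U$ gives
$$g_0=m*\kappa,\qquad g_1=(\phi m)*\kappa. \tag{2}$$

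#### 2.2.2 Identification of the incidence curve

Define the observable operator
$$Av=g_1*v-g_0*(\phi v).$$
By (2), both $g_1*m$ and $g_0*(\phi m)$ equal $m*(\phi m)*\kappa$. Hence $m$ solves a linear system that does not involve $\kappa$:
$$Am=0,\qquad Lm=c. \tag{3}$$

**Theorem 1 (Identification).** *Suppose that Assumptions 1–4 hold and $\phi$ is known. Let $u_0=\max\{u:\phi(u)=\phi(0)\}$.*

*(a) If $u_0=0$, the law of $(D,DR,X)$ determines $\lambda$ on $[0,\tau]$, and $\kappa$ almost everywhere. If $u_0>0$, it does so once $m/m(0)$ is specified on $[0,u_0]$.*

*(b) If $u_0>0$, then $\lambda$ is not identified. Specifically, take any distribution in the model with*

- *at most one negative test per person, and $\sup_u\Pr(X\ne0\mid U=u)<1$;*
- *$m$ and $\kappa$ bounded above and away from zero;*
- *$\Pr(D=1,U>\tau)>0$.*

*Another distribution in the model has the same observed law and a different $\lambda$.*

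The proof is in Appendix A. For intuition, suppose the functions are smooth and positive at zero, and put $r_m=m'(0)/m(0)$ and $r_\kappa=\kappa'(0)/\kappa(0)$. As $s\to0$,
$$g_0(s)=m(0)\kappa(0)\Big\{s+\frac{r_m+r_\kappa}{2}s^2\Big\}+O(s^3),$$
$$\frac{g_1(s)}{g_0(s)}=\frac1s\int_0^s\phi+\frac{\phi'(0)(r_m-r_\kappa)}{12}s^2+O(s^3).$$
Positivity measures the sum of the two trends, and the assay measures their difference.

#### 2.2.3 Incidence estimation

Write $\|f\|_{(j)}=\max_{i\le j}\|f^{(i)}\|$, where $f^{(j-1)}$ is required to be Lipschitz.

**Assumption 5 (Smoothness and Positivity).** For an integer $\alpha\ge3$:

1. The norms $\|\phi\|_{(\alpha)}$ and $\|\kappa\|_{(\alpha)}$ are finite, and $\|m\|_{(\alpha)}<B$ for a known $B$.
2. We have $\phi'(0)<0$, $\kappa(0)>0$ and $\min m>0$.
3. The function $a$ is Lipschitz and bounded away from zero.
4. For some $C$, $E\{X(J)^p\}\le p!\,C^p|J|$ for all intervals $J$ and integers $p\ge1$.

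The last condition covers Poisson testing, and bounded numbers of tests, when rates are bounded.

Divide $(0,\tau]$ into $\lceil N^{1/3}\rceil$ equal bins. On a bin $J$, set
$$\hat g_0=\frac{\sum_iD_iX_i(J)}{\sum_i(1-D_i)X_i(J)},\qquad \hat g_1=\frac{\sum_iD_iR_iX_i(J)}{\sum_i(1-D_i)X_i(J)},$$
with value zero if the denominator vanishes. Let $\hat A$ and $\hat L$ be the plug-in versions of $A$ and $L$. We estimate $m$ by
$$\hat m\in\arg\min_{v\in\mathcal V}S(v),\qquad S(v)=\|\hat Av\|+|\hat Lv-\hat c|, \tag{4}$$
where $\mathcal V=\{v\ge0:\|v\|_{(\alpha)}\le B\}$. This is a convex program over a compact set, and it does not estimate $\kappa$. Definition 1 converts any measurable minimizer into $\hat\lambda$.

Call $w$ a *smooth weight* if $\|w\|_{(3)}<\infty$ and $w(\tau)=0$. Put $\theta_w=\int_0^\tau w\lambda$ and $\hat\theta_w=\int_0^\tau w\hat\lambda$. A weight with integral one gives an average incidence, and a weight with integral zero gives a contrast between periods. Let
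$$e_N=N^{-1/2}+\|\hat\phi-\phi\|_{L^1}+|\hat\beta-\beta|.$$

**Theorem 2 (Root-$N$ Inference).** *Suppose that Assumptions 1–5 hold.*

*(a) Uniformly over smooth weights with $\|w\|_{(3)}\le1$, we have $|\hat\theta_w-\theta_w|=O_p(e_N)$. Moreover, $\|\hat\lambda-\lambda\|=O_p(e_N^{\alpha/(\alpha+3)})$.*

*(b) Suppose also that $\sqrt N(\hat\phi-\phi,\hat\beta-\beta)$ is independent of the survey and converges weakly in $L^1[0,\tau]\times\mathbb R$ to a centered Gaussian limit, possibly zero. Then, for every smooth weight,*
$$\sqrt N(\hat\theta_w-\theta_w)\to\mathcal N(0,\sigma_w^2)$$
*in distribution, with $\sigma_w^2$ given by (15).*

For the curve itself we add one convex constraint. Let
$$h=(\log N/N)^{1/(2\alpha+3)},\qquad \omega_h(f)=\sup_{|s-t|\le h}|f(s)-f(t)|.$$
Let $\check m$ minimize $S$ over those $v\in\mathcal V$ with $\omega_h(\hat Av)\le B'h^{\alpha+2}$. The zero function is always feasible. Let $\check\lambda$ be the corresponding incidence curve.

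**Theorem 3 (Minimax Rate).** *Fix $\epsilon\in(0,\tau)$.*

*(a) Suppose that Assumptions 1–5 hold, $e_N=O_p(N^{-1/2})$, and the constant $B'$ is large enough. Then*
$$\sup_{\epsilon\le u\le\tau}|\check\lambda(u)-\lambda(u)|=O_p\big\{(\log N/N)^{\alpha/(2\alpha+3)}\big\}.$$
*For a fixed known assay, this is uniform over distributions that share the bounds in Assumption 5 and a lower bound on $\pi$.*

*(b) If $\phi(\epsilon)>\beta$, no estimator has a faster uniform rate. This holds even in the submodel where $\phi$ is known and everyone has one fully recorded prior test, at a uniform time independent of $(D,U,R)$.*

Thus unknown dependence between testing and infection costs nothing in rate. The situation matches ordinary current status data, where smooth functionals are also root-$N$ estimable (Groeneboom and Wellner, 1992). Proofs are in Appendices B–D.

**Remark 1.** The mean shadow time of $\theta_w$, which is its lag behind the survey date, is $\int uw(u)\,du$ when $\int w=1$. The analyst chooses it, and can make it zero. In contrast, the shadow of the enhanced estimator depends on the testing distribution, so it can differ between the arms of a trial that promotes testing.

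**Remark 2.** Theorem 2(a) also holds when $\phi'(0)=0$, provided that $m$ is constant on a known interval $[0,u_1]$ with $\phi(u_1)<\phi(0)$. The set $\mathcal V$ is then restricted to functions that are constant on that interval. For an assay that starts flat, a steady state is therefore needed only until the assay begins to decline.

## 3 Sensitivity of the Proposed Estimator

Table 1 compares the requirements of the three estimators.

**Table 1.** Requirements of the standard, enhanced and proposed estimators.

| Requirement | Standard | Enhanced | Proposed |
|---|---|---|---|
| Constant false recent rate | Yes | Yes | Yes |
| Uniform infection times | Yes | Yes | No |
| Assay independent of tests, given duration | No | Yes | Yes |
| Relation of testing to infection time | Unrestricted | Independent | Proportional rates before infection |
| Whole test-recent function | No | Yes | Yes, monotone |
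| Prior tests of HIV-negative participants | No | No | Yes |

### 3.1 Departures from Assumptions 2 and 3

Some restriction on testing is needed. If the rate ratio has a further unknown factor $y(u)$, then $g_0$ and $g_1$ involve $m$ only through the product $my$. Small departures from the model, however, cause proportionally small errors.

**Proposition 1.** *Drop Assumptions 2 and 3, and suppose that the test odds are Lipschitz. Let $\kappa$ be any function for which Assumptions 1, 4 and 5 hold, and put*
$$\delta=\|g_0-m*\kappa\|_{L^1}+\|g_1-(\phi m)*\kappa\|_{L^1}.$$
*For every smooth weight, $|\hat\theta_w-\theta_w|\le C\delta+O_p(e_N)$. The constant $C$ depends only on $(m,\kappa,\phi,w,B)$.*

### 3.2 An Uncalibrated Assay

Say that an interval *brackets* a participant if it contains both a negative and a positive test of that participant.

**Corollary 1.** *Suppose that Assumptions 1–4 hold with $u_0=0$, but $\phi$ and $\beta$ are unknown. Suppose also that accurate positive tests are recorded, that $R$ is independent of the whole testing history given $U$, and that every subinterval of $(0,\tau)$ brackets a participant with positive probability.*

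*Then $\phi$, $\beta$, $\kappa$ and $\lambda$ are all identified. Under Assumption 5, $\lambda$ can be estimated uniformly consistently from the survey alone.*

*Proof.* A participant bracketed by $[s,t]$ has $U\in[s,t]$. Given their history, they are RITA-recent with probability in $[\phi(t),\phi(s)]$. Shrinking the interval identifies $\phi$ and $\beta=\phi(\tau)$, and Theorem 1 applies.

For estimation, let $n$ be the largest integer such that each of $n$ equal subintervals brackets at least $n^2$ participants. Then $n\to\infty$ almost surely. On each subinterval, let $\hat\phi$ be the RITA-recent fraction among those bracketed, and let $\hat\beta$ be its last value.

Given the histories, monotonicity and a variance bound show that $\|\hat\phi-\phi\|_{L^1}$ has mean at most $2\tau/n$. Continuity at $\tau$ gives $\hat\beta\to\beta$ in probability. Theorem 2(a) applies, since it allows $\hat\phi$ to depend on the survey. ∎

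### 3.3 False Self-Reports

Bannick et al. (2023) found large upward bias with self-reported tests, consistent with infected people reporting negative results. A second reading $R_2$ of the assay, for example at another cut-off, restores identification when such reports come from long-standing infections.

**Corollary 2.** *Let $R$ and $R_2$ each satisfy Assumptions 1 and 2, with known curves $\phi$ and $\phi_2$. Suppose that $\phi_2$ is Lipschitz and exceeds its limit $\beta_2$ on $[0,\tau)$. Suppose that $\chi=(\phi-\beta)/(\phi_2-\beta_2)$ is nonincreasing on $[0,\tau)$, with $\chi(u)<\chi(0)$ for $u>0$.*

*Let Assumption 4 hold, and let Assumption 3 hold for $u\le\tau$ only. People with $U>\tau$ may report arbitrary negative tests, with finite mean number. Then $\lambda$ is identified.*

*Proof.* Put $f=(\phi_2-\beta_2)m$. People with $U>\tau$ contribute zero to both of
$$E\{D(R_2-\beta_2)X(ds)\}=a\,(f*\kappa)\,ds,\qquad E\{D(R-\beta)X(ds)\}=a\,\{(\chi f)*\kappa\}\,ds.$$
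Lemma 1 in Appendix A, applied on $[0,\tau']$ for each $\tau'<\tau$, determines $f$ up to scale. Equation (1) fixes the scale. ∎

## 4 Illustration with a Linear Test-Recent Function

The following example has a closed form. Take $\tau=1$ and a known assay with $\phi(u)=1-u$ and $\beta=0$. The weight $w(u)=6(1-u)(1-2u)$ has integral one and zero shadow. Hence $\int wm=m(0)$ whenever $m$ is linear.

We evaluate the variance of $\int w\hat m$ at $m\equiv\mu$, under independent Poisson testing at rate $\nu$. In the notation of Appendices B and C,
$$Av(s)=\mu\{sV_2(s)-3V_3(s)\},\qquad Lv=V_2(1),\qquad \int wv=24V_3(1)-6V_2(1).$$
Thus $\int wv=2Lv-8Av(1)/\mu$. By (14), an infected participant with negative tests at times $T_j$ has influence
$$\frac1\pi\Big\{2R+\frac8\nu\sum_j(R-T_j)\Big\}.$$
Uninfected participants contribute $O(\mu^2)$ to the variance. Integrating the square of the display gives the asymptotic variance
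$$\frac\mu\pi\cdot\frac{34+32/\nu}{3}+O(\mu^2).$$

If every infection date were observed, the empirical estimator of the same quantity would have variance $4.8\mu/\pi+O(\mu^2)$. At $\nu=2$ and low incidence, the standard error is therefore about 1.9 times that benchmark. The standard estimator has the smaller variance $2\mu/\pi+O(\mu^2)$, but it lags the survey by one third of the window.

## 5 Discussion

Prior negative tests do more than increase the precision of a cross-sectional estimator. Together with a binary assay, they determine how incidence has changed, without a steady state and without knowledge of how testing rises or falls before infection.

The method has specific data requirements. It needs the negative test dates of HIV-negative participants. It also needs the earlier negative tests of diagnosed participants, so a record of only the most recent test will generally not suffice. Antiretroviral therapy can violate Assumption 2 when the RITA uses viral load. Non-attendance by diagnosed people is outside the model.

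The estimation theory is asymptotic, and we have not carried out simulations or a data analysis. It needs a smoothness bound, and its constants deteriorate as $\phi'(0)$ approaches zero. Test-recent functions with infinite initial slope are covered by Theorem 1 but not by Theorems 2 and 3. We do not claim semiparametric efficiency, or an optimal rate at the survey date itself.

## Appendix A. Identification

We use Titchmarsh's (1926) theorem. If $f$ and $g$ are integrable and $f*g=0$ almost everywhere on $(0,\tau)$, then they vanish almost everywhere on $(0,\tau_1)$ and $(0,\tau_2)$ respectively, for some $\tau_1+\tau_2\ge\tau$.

**Lemma 1.** *Let $f$ be Lipschitz with $f(0)>0$, let $\chi$ be continuous and nonincreasing, and let $\kappa$ be as in Assumption 3. Put $u_0=\max\{u:\chi(u)=\chi(0)\}$. If $v$ is continuous, vanishes on $[0,u_0]$, and satisfies*
$$\{(\chi f)*\kappa\}*v=(f*\kappa)*(\chi v)\quad\text{on }[0,\tau],$$
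*then $v=0$.*

*Proof.* Put $\psi=\chi(0)-\chi$. The hypothesis says that $\kappa*\{f*(\psi v)-(\psi f)*v\}=0$. By Titchmarsh's theorem, $f*(\psi v)=(\psi f)*v$. Both sides are continuously differentiable, and differentiation gives
$$f(0)\psi(s)v(s)=\int_0^s v(s-x)f(x)\,d\psi(x)+\int_0^s v(s-x)\{\psi(x)-\psi(s-x)\}f'(x)\,dx. \tag{5}$$

Let $k$ be a Lipschitz constant of $f$, and choose $\gamma>3k/f(0)$. Suppose that $v\neq0$, and let $s$ maximize $e^{-\gamma s}|v(s)|$. Then $s>u_0$, so $\psi(s)>0$ and
$$Q:=\int_0^s(1-e^{-\gamma x})\,d\psi(x)>0.$$
Also, $|v(s-x)|\le e^{-\gamma x}|v(s)|$.

Since $|f(x)|\le f(0)+kx$ and $\gamma xe^{-\gamma x}\le1-e^{-\gamma x}$, the first integral in (5) is at most
$$|v(s)|\,[f(0)\{\psi(s)-Q\}+kQ/\gamma]$$
in absolute value. The function $|\psi(x)-\psi(s-x)|$ is symmetric about $s/2$, so
$$\int_0^se^{-\gamma x}|\psi(x)-\psi(s-x)|\,dx\le2\int_0^{s/2}e^{-\gamma x}\{\psi(s-x)-\psi(x)\}\,dx\le2\int_0^se^{-\gamma x}\{\psi(s)-\psi(x)\}\,dx=\frac{2Q}\gamma.$$
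Dividing (5) by $|v(s)|$ now yields $0\le\{3k/\gamma-f(0)\}Q$, a contradiction. ∎

*Proof of Theorem 1(a).* Let $\tilde m$ belong to another distribution in the model with the same observed law. If $u_0>0$, let it have the same specified shape on $[0,u_0]$. Both $m$ and $\tilde m$ satisfy (3).

The function $v=\tilde m-\{\tilde m(0)/m(0)\}m$ vanishes on $[0,u_0]$ and satisfies $Av=0$. By Lemma 1, $v=0$. Since $L\tilde m=Lm>0$, we have $\tilde m=m$. Titchmarsh's theorem and $g_0=m*\kappa$ then determine $\kappa$. ∎

*Proof of Theorem 1(b).* Here $\psi=\phi(0)-\phi$ is Lipschitz. For any Lipschitz $f$ with $f(0)=0$, the equation $m*\eta=f$ has a bounded solution. Indeed, it is equivalent to the Volterra equation of the second kind $m(0)\eta+m'*\eta=f'$.

Let $\sigma$ solve $m*\sigma=\psi m$. Then $\sigma=0$ on $[0,u_0]$. Choose a nonzero Lipschitz $v$ on $[0,u_0]$ that vanishes on $[0,u_0/2]$ and at $u_0$.

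Because $(\sigma*v)(s)$ involves $v$ only on $[0,s-u_0]$, the rule $v=(\sigma*v)/\psi$ extends $v$ step by step to $[0,\tau]$. The extension vanishes between $u_0$ and $3u_0/2$, and beyond that $\psi$ is bounded away from zero. Hence $v$ is Lipschitz, and $\psi v=\sigma*v$ everywhere.

Let $\eta$ solve $m*\eta=v$. Then $(\psi m)*\eta=\sigma*v=\psi v$, and so $(\phi m)*\eta=\phi v$. For small $t\ne0$, define $m_t$ and $\kappa_t$ by
$$C_t=\frac{Lm}{L(m+tv)},\qquad m_t=C_t(m+tv),\qquad C_t(\kappa_t+t\,\eta*\kappa_t)=\kappa.$$
These satisfy $m_t*\kappa_t=g_0$, $(\phi m_t)*\kappa_t=g_1$ and $Lm_t=c$.

As $t\to0$, $(m_t,\kappa_t)\to(m,\kappa)$ uniformly. The strict inequalities in the hypothesis therefore ensure that $(m_t,\kappa_t)$ defines a valid distribution, with the same $\pi$ and $a$ and at most one test per person. With at most one test, $(\pi,a,g_0,g_1,c)$ determines the observed law. Finally, $m_t\ne m$ because $v(0)=0$ and $v\ne0$. ∎

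## Appendix B. Stability and Consistency

From now on, $\psi=\phi(0)-\phi$ and $d=m(0)\kappa(0)$. Let $V_j$ be the $j$-fold integral of $v$ from zero, and put
$$\|v\|_*=\|V_3\|+\sup_s s|V_2(s)|.$$
For a smooth weight $w$, three integrations by parts give
$$\Big|\int_0^\tau wv\Big|=\Big|-w'(\tau)V_2(\tau)+w''(\tau)V_3(\tau)-\int_0^\tau w'''V_3\Big|\le C\|w\|_{(3)}\|v\|_*. \tag{6}$$
Let $\mathcal F$ be the product of $\mathbb R$ with the space of continuous functions on $[0,\tau]$ that vanish at zero. Give it the norm used in (4).

### B.1 The inverse problem

**Lemma 2.** *Under Assumptions 1–5, every continuous $v$ satisfies*
$$\|v\|_*\le C(\|Av\|+|Lv|).$$
*Moreover, $\{(Av,Lv):\|v\|_{(\alpha)}<\infty\}$ is dense in $\mathcal F$.*

*Proof.* Write $Av(s)=\int_0^sK(s,u)v(u)\,du$, where
$$K(s,u)=g_1(s-u)-g_0(s-u)\phi(u).$$
Let $K_j=\partial_u^jK$. By (2), $g_0$ and $g_1$ have $\alpha+1$ bounded derivatives. Hence $K_3$ is bounded and Lipschitz in $s$. Also by (2),
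$$g_0(0)=g_1(0)=0,\quad g_0'(0)=d,\quad g_1'(0)=d\phi(0),\quad g_1''(0)=\phi(0)g_0''(0)+d\phi'(0).$$
It follows that $K(s,s)=0$, $K_1(s,s)=-d\psi(s)$ and $K_2(0,0)=3d\phi'(0)\ne0$. Integrating by parts,
$$Av(s)=d\psi(s)V_2(s)+\int_0^sK_2(s,u)V_2(u)\,du, \tag{7}$$
$$Av(s)=d\psi(s)V_3'(s)+K_2(s,s)V_3(s)-\int_0^sK_3(s,u)V_3(u)\,du. \tag{8}$$
Choose $\epsilon_0\in(0,\tau)$ so small that $|K_2(s,s)|-\epsilon_0\|K_3\|\ge d|\phi'(0)|$ for $s\le\epsilon_0$.

*Step 1.* Suppose that $V_3(\epsilon_0)=0$. Unless $V_3$ vanishes on $[0,\epsilon_0]$, its absolute value has an interior maximum there, at which $V_3'=0$. Evaluating (8) at that point gives
$$\sup_{[0,\epsilon_0]}|V_3|\le\frac{\|Av\|}{d|\phi'(0)|}.$$

*Step 2.* On $[\epsilon_0,\tau]$ we have $\psi\ge\psi(\epsilon_0)>0$. So (8) gives
$$|V_3'(s)|\le C\{\|Av\|+\sup_{t\le s}|V_3(t)|\}.$$
Gronwall's inequality yields $\|V_3\|\le C\|Av\|$. Using (8) again gives $\|\psi V_2\|\le C\|Av\|$. Since $\psi(s)/s$ is bounded away from zero, $\|v\|_*\le C\|Av\|$.

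*Step 3.* For general $v$, write $v=tm+\tilde v$, choosing $t$ so that the triple integral of $\tilde v$ vanishes at $\epsilon_0$. As $A\tilde v=Av$, we have $\|\tilde v\|_*\le C\|Av\|$. The function $\phi-\beta$ is a smooth weight, so (6) gives
$$|t|\,Lm\le|Lv|+C\|Av\|.$$
This proves the inequality.

*Density.* Let $f$ be continuous and zero near the origin. With left side $f$, equation (7) is a Volterra equation of the second kind away from zero. It has a continuous solution $V_2$ that vanishes near zero.

Approximate this solution uniformly by smooth functions vanishing near zero. Their second derivatives $v_n$ satisfy $Av_n\to f$ uniformly, by (7). Such functions $f$ are dense among continuous functions vanishing at zero. Adding a multiple of $m$ sets $Lv_n$ to any value without changing $Av_n$. ∎

In the setting of Remark 2, take $\epsilon_0=u_1$ and let $v$ be constant on $[0,u_1]$. Then $V_3(u_1)=0$ forces $v=0$ on that interval. Step 1 is unnecessary, and Steps 2 and 3 prove the inequality.

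### B.2 Sampling error

Write $Y_0=D$ and $Y_1=DR$. For $r=0,1$, put
$$Z_r(s)=\int_0^s(\hat g_r-g_r),\qquad \xi_r(ds)=\{Y_r-(1-D)g_r(s)\}\frac{X(ds)}{a(s)}.$$

**Lemma 3.** *Suppose that $g_0$ and $g_1$ are Lipschitz and that parts 3 and 4 of Assumption 5 hold. Then:*

1. *$\|\hat g_r-g_r\|=O_p(N^{-1/3}\sqrt{\log N})$.*
2. *$\sqrt N(Z_0,Z_1)$ converges weakly in $C[0,\tau]^2$ to a Gaussian process.*
3. *For $H$ of bounded variation, $\int H\,dZ_r=N^{-1}\sum_i\int H\,d\xi_{ri}+o_p(N^{-1/2})$.*
4. *For a constant $C$, $\omega_h(Z_r)\le Ch^{\alpha+2}$ with probability tending to one.*

*Proof.* Let $b\asymp N^{-1/3}$ be the bin width. For a bin $J$, let $P_J$ and $Q_J$ be the sample means of $Y_rX(J)$ and $(1-D)X(J)$. Their expectations are $\int_Jag_r$ and $a_J:=\int_Ja\asymp b$. Put $\bar g_J=\int_Jag_r/a_J$.

By Bernstein's inequality and a union bound, with probability tending to one all these sample means are within $C(b\log N/N)^{1/2}$ of their expectations. On that event, uniformly in $J$,
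$$\hat g_r-\bar g_J=\frac{P_J-\bar g_JQ_J}{a_J}+O\Big(\frac{\log N}{Nb}\Big)\quad\text{on }J.$$
Since $a$ and $g_r$ are Lipschitz, $\bar g_J-g_r=O(b)$ on $J$ and $\int_J(\bar g_J-g_r)=O(b^3)$. This proves the first claim.

Let $\xi^b$ be the piecewise linear process that starts at zero and has increment
$$\frac b{a_J}\{Y_r-(1-D)\bar g_J\}X(J)$$
across each bin. It is centered. Summing over bins gives, uniformly in $s$,
$$Z_r(s)=N^{-1}\sum_i\xi_i^b(s)+O(N^{-2/3}\log N). \tag{9}$$

Over a grid interval of length $t\ge b$, the increment of $\xi^b$ is bounded by a constant times the number of tests in that interval. The increment of $N^{-1/2}\sum_i\xi_i^b$ therefore has fourth moment at most $C(t^2+t/N)\le C't^2$. Linear interpolation extends this bound to all intervals. Kolmogorov's criterion gives tightness.

Bin averages of $H$ converge boundedly and almost everywhere to $H$. Hence $\int H\,d\xi^b\to\int H\,d\xi_r$ in $L^2$, by dominated convergence. Integration by parts controls the remainder in (9), which proves the third claim. Taking $H$ to be indicators gives the finite-dimensional limits for the second claim.

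Finally, apply Bernstein's inequality to the $O(N^{2/3})$ grid intervals of length at most $h+2b\le3h$. With probability tending to one, it bounds the modulus of the leading term in (9) by $C(h\log N/N)^{1/2}=Ch^{\alpha+2}$. The remainder in (9) is of smaller order. ∎

### B.3 Proofs of Theorem 2(a) and Proposition 1

For Lipschitz $f$, integration by parts gives
$$T_rf:=(\hat g_r-g_r)*f=f(0)Z_r+Z_r*f'.$$
Also,
$$(\hat A-A)v=T_1v-T_0(\phi v)-\hat g_0*\{(\hat\phi-\phi)v\}. \tag{10}$$
Lemma 3 therefore shows that, simultaneously for all Lipschitz $v$,
$$\|(\hat A-A)v\|+|(\hat L-L)v|\le O_p(e_N)\|v\|_{(1)}. \tag{11}$$
In addition, $\hat c-c=O_p(e_N)$. By (3), $S(\hat m)\le S(m)=O_p(e_N)$.

Put $v=\hat m-m$. Applying (11) to $\hat m$ gives $\|Av\|+|Lv|=O_p(e_N)$. By Lemma 2, $\|v\|_*=O_p(e_N)$.

The function $V_3$ has $\alpha+3$ derivatives, bounded by a constant. The Landau–Kolmogorov inequality on an interval gives
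$$\|V_3^{(j)}\|\le C\|v\|_*^{1-j/(\alpha+3)},\qquad j=2,3,4. \tag{12}$$
The cases $j=2,3$ give the bound on $\|\hat\lambda-\lambda\|$.

Next, $\theta_w=-\int_0^\tau w'\log(1+M)$. Taylor expansion and Fubini's theorem yield
$$\hat\theta_w-\theta_w=\int_0^\tau\bar wv+O(\|w'\|\,\|V_1\|^2),\qquad \bar w(u)=-\int_u^\tau\frac{w'}{1+M}. \tag{13}$$
Here $\bar w$ is a smooth weight with $\|\bar w\|_{(3)}\le C\|w\|_{(3)}$. By (12), $\|V_1\|^2\le C\|v\|_*^{4/3}$, and $\|v\|_*$ is bounded. Inequality (6) completes the proof of Theorem 2(a).

For Proposition 1, define $A$ using $m*\kappa$ and $(\phi m)*\kappa$ in place of the true test odds. Lemma 2 applies to this operator, and (1) still holds. The right side of (11) gains the term $\delta\|v\|$, and the rest of the argument is unchanged. ∎

## Appendix C. Asymptotic Normality and Analytical Variance

Put $\hat F(v)=(\hat Av,\hat Lv-\hat c)$ and $\mathcal Av=(Av,Lv)$, so that $S(v)=\|\hat F(v)\|_{\mathcal F}$. By (11), simultaneously for all Lipschitz $v$,
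$$\|\hat F(m+v)-\hat F(m)-\mathcal Av\|_{\mathcal F}\le O_p(N^{-1/2})\|v\|_{(1)}.$$
Lemma 3, equation (10) and the assumption on $(\hat\phi,\hat\beta)$ show that $\sqrt N\hat F(m)$ converges weakly in $\mathcal F$.

We first show that $S(\hat m)=o_p(N^{-1/2})$. Fix $\eta>0$. By tightness, some compact set contains $\sqrt N\hat F(m)$ with probability at least $1-\eta$. By the density in Lemma 2, there are finitely many $v_j$ with $\|v_j\|_{(\alpha)}<\infty$ such that the points $-\mathcal Av_j$ form an $\eta$-net for that set.

Since $\min m>0$ and $\|m\|_{(\alpha)}<B$, every $m+N^{-1/2}v_j$ belongs to $\mathcal V$ for large $N$. Hence $\sqrt NS(\hat m)\le\eta+o_p(1)$ on an event of probability at least $1-\eta$. As $\eta$ is arbitrary, the claim follows.

By (12), $\|\hat m-m\|_{(1)}=o_p(1)$. Consequently,
$$\mathcal A(\hat m-m)=-\hat F(m)+o_p(N^{-1/2}).$$

By (6) and Lemma 2, the map $\mathcal Av\mapsto\int\bar wv$ is a bounded linear functional on a dense subspace of $\mathcal F$. The Riesz representation theorem gives a unique finite signed measure $q$ on $(0,\tau]$ and a unique number $\ell$ such that
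$$\int_0^\tau\bar wv=\int Av\,dq+\ell\,Lv.$$
The remainder in (13) is $O_p(N^{-2/3})$. Therefore
$$\hat\theta_w-\theta_w=-\int\hat Am\,dq+\ell(\hat c-\hat Lm)+o_p(N^{-1/2}).$$

Define the functions of bounded variation
$$H_0(t)=\int_{[t,\tau]}(\phi m)(s-t)\,q(ds),\qquad H_1(t)=\int_{[t,\tau]}m(s-t)\,q(ds).$$
Substitute (10), apply Lemma 3, and linearize the ratio $\hat c$. This gives
$$\hat\theta_w-\theta_w=N^{-1}\sum_i\zeta_i+\Psi(\hat\phi-\phi,\hat\beta-\beta)+o_p(N^{-1/2}),$$
where
$$\zeta=\frac\ell\pi\{D(R-\beta)-c(1-D)\}+\int H_0\,d\xi_0-\int H_1\,d\xi_1, \tag{14}$$
$$\Psi(f,y)=\int g_0*(mf)\,dq-\ell\int_0^\tau mf-\frac{\ell y}{\pi}\Pr(D=1,U>\tau).$$

The variable $\zeta$ is centered with finite variance, and $\Psi$ is a bounded linear functional on $L^1\times\mathbb R$. If $G$ denotes the Gaussian limit of the calibration error, Theorem 2(b) follows with
$$\sigma_w^2=E\zeta^2+\operatorname{Var}\Psi(G). \tag{15}$$
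For the functional $\int wm$ used in Section 4, the same argument applies with $\bar w=w$. ∎

## Appendix D. Minimax Rate

*Proof of Theorem 3(a).* We first bound the modulus of (10), uniformly over $v\in\mathcal V$. By Lemma 3, its first two terms have modulus at most $Ch^{\alpha+2}$ with probability tending to one. Since $g_0$ is Lipschitz and $g_0(0)=0$, the last term has modulus at most
$$C(h+\|\hat g_0-g_0\|)\|\hat\phi-\phi\|_{L^1}=o_p(h^{\alpha+2}).$$
Thus, for some $C_1$ and with probability tending to one,
$$\sup_{v\in\mathcal V}\omega_h\{(\hat A-A)v\}\le C_1h^{\alpha+2}.$$

If $B'\ge C_1$, then $m$ is feasible on this event, because $Am=0$. Put $v=\check m-m$. The argument of Appendix B.3 gives $\|Av\|+\|v\|_*=O_p(N^{-1/2})$. The constraint gives $\omega_h(Av)\le(B'+C_1)h^{\alpha+2}$.

Solve (8) for $V_2=V_3'$. On $[\epsilon,\tau]$, the function $1/\psi$ is Lipschitz and $|V_3'|\le\|v\|_*/\epsilon$. The oscillation of $V_2$ on any subinterval $J\subset[\epsilon,\tau]$ of length $h$ is therefore at most
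$$C\{\omega_h(Av)+h\|Av\|+h\|v\|_*\}=O_p(h^{\alpha+2}).$$
The Landau–Kolmogorov inequality, rescaled to $J$, gives
$$h^j\sup_J|V_2^{(j)}|\le C\{\operatorname{osc}_JV_2+h^{\alpha+2}\|v^{(\alpha)}\|\},\qquad j=1,2.$$
Hence $\check m-m=O_p(h^\alpha)$ and $\check M-M=O_p(h^{\alpha+1})$ uniformly on $[\epsilon,\tau]$. This proves the rate. For a fixed known assay, every constant used depends only on the bounds named in the theorem. ∎

*Proof of Theorem 3(b).* In the submodel, $\kappa\equiv1$ and $a\equiv\pi/\tau$. Fix a constant $m_0\in(0,B)$ with $\pi(1+\tau m_0)<1$, and fix the distribution of infection times beyond $\tau$. Choose $\epsilon'>\epsilon$ with $\phi(\epsilon')>\beta$. Place $n\asymp1/h$ disjoint intervals $J_1,\dots,J_n$ of length $h$ in $[\epsilon,\epsilon']$.

Inside $J_j$, take three disjoint translates of a smooth bump of width $h/3$. Some linear combination $v_j$ of them satisfies
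$$\int v_j=\int\phi v_j=0,\qquad\|v_j\|=\rho h^\alpha.$$
Since $\|v_j\|_{(\alpha)}\le C\rho$, the curves $m_j=m_0+v_j$ satisfy Assumption 5 with common bounds when $\rho$ is small.

Given the test time $t$, there are five outcomes: $D=0$, or $D=1$ with either RITA result and either prior test result. The two integral constraints make their probabilities under $m_j$ and $m_0$ equal unless $t\in J_j$. For $t\in J_j$, the probabilities differ by $O(\rho h^{\alpha+1})$. They are also bounded away from zero, because $0<\phi<1$ on $(0,\epsilon']$ and slightly beyond.

The Kullback–Leibler divergence between the two samples is therefore at most
$$CN\rho^2h^{2\alpha+3}=C\rho^2\log N.$$
Since $\log n\asymp\log N$, this is below $(\log n)/16$ for small $\rho$.

The incidence curve $\lambda_j$ equals $\lambda_0$ outside $J_j$, and differs from it by a constant multiple of $\rho h^\alpha$ somewhere in $J_j$. So the $n+1$ curves are separated by that amount in supremum norm. By the Fano-type bound of Tsybakov (2009, Theorem 2.5), when the average divergence is at most $(\log n)/16$, every estimator errs by at least half the separation with probability bounded away from zero under one of these distributions. ∎
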